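# The Sample Complexity of Multi-Class Omniprediction for Lipschitz Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many samples does it take to learn one probabilistic forecast that competes with $N$ benchmark forecasts under every bounded, 1-Lipschitz proper loss? For $K$ labels, accuracy $\varepsilon$ and two benchmarks, Rivkin, Okoroafor, and Kim placed the exponent of $1/\varepsilon$ between $(K+1)/2$ and $\max\{K-1,(K+2)/2\}$. We close this gap. For each fixed $K$ and all $N\ge2$, the minimax sample complexity for randomized predictors is

$$
\widetilde\Theta_K\Big(\varepsilon^{-\kappa}+\frac{\log N}{\varepsilon}\Big),
\qquad
\kappa=\begin{cases}(K+1)/2,&2\le K\le4,\\ K-3/2,&K\ge4.\end{cases}
$$

Thus properness lowers the exponent for Lipschitz losses by exactly one half. The lower bound hides informative contexts among decoys. It holds even if the learner returns a separate rule for each loss. The upper bound needs no lower bound on the curvature of the losses, but it is not computationally efficient.

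For $K\ge4$, the two usual routes to omniprediction miss this rate. Hypothesis outcome indistinguishability and adversarial online omniprediction each require $\Omega_K(\varepsilon^{-(K-1)})$ examples. Finally, for $K\ge3$, two benchmarks and fixed small $\varepsilon$, we show that bounded $L$-Lipschitz proper losses have sample complexity $\Theta(L^{(K-2)/2})$.

## 1 Introduction

Omniprediction [Gop+22] asks for one forecast that serves many decision makers, each with their own loss. Let $\mathcal Y=\{0,\dots,K-1\}$, and let $\Delta_K$ be the set of distributions on $\mathcal Y$. For a loss $\ell:\Delta_K\times\mathcal Y\to[-1,1]$, fix any best response $\mathrm{BR}_\ell(p)\in\arg\min_a\mathbb E_{y\sim p}\,\ell(a,y)$.

**Definition 1.1** (Omniprediction error). Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal L$ be a class of losses, and let $\mathcal H$ be a class of maps $\mathcal X\to\Delta_K$. The error of a possibly randomized predictor $p:\mathcal X\to\Delta_K$ is

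$$
\mathrm{OmniReg}_{\mathcal L,\mathcal H}(p)=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\mathbb E\big[\ell(\mathrm{BR}_\ell(p(x)),y)-\ell(h(x),y)\big].
$$

Rivkin, Okoroafor, and Kim [ROK26] showed that the class of all 1-Lipschitz losses has sample exponent $\max\{K-1,(K+2)/2\}$. Their lower bounds use non-proper losses, under which best responding prevents the learner from copying a benchmark. They note that this exploits the definition in a somewhat pathological way.

**Proper losses.** A loss is *proper* if reporting $p$ minimizes the expected loss under $p$. These are the standard losses for comparing forecasts, and they do allow a benchmark to be copied. Write $\mathcal P_L$ for the $[-1,1]$-valued proper losses that are $L$-Lipschitz in the action, in the Euclidean norm.

For $\mathcal P_1$, the best known lower bound has exponent $(K+1)/2$ [ROK26, Theorem 4.10]. For $K\ge3$, the best known upper bound is the one for all Lipschitz losses.

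**Our question.** For large $K$, these bounds leave room for a nearly quadratic saving. How much does properness save?

### 1.1 Main Results

**The optimal rate.** For a fixed number of benchmarks, properness saves a factor of $\varepsilon^{-1/2}$ and no more, up to logarithms.

**Theorem 1.2.** *Fix $K\ge2$ and let $\kappa=\max\{K-\frac32,\frac{K+1}2\}$. Let $N\ge2$ and let $\varepsilon$ be sufficiently small. Then*

$$
\widetilde\Theta_K\Big(\varepsilon^{-\kappa}+\frac{\log N}{\varepsilon}\Big)
$$

*independent samples are necessary and sufficient to learn a randomized predictor with $\mathbb E[\mathrm{OmniReg}_{\mathcal P_1,\mathcal H}(p)]\le\varepsilon$. The worst case is over context spaces, distributions, and classes with $|\mathcal H|\le N$. The tilde hides only powers of $\log(1/\varepsilon)$.*

| Exponent of $1/\varepsilon$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|
| Lower bound [ROK26] | $2$ | $5/2$ | $(K+1)/2$ |
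| Upper bound [ROK26] | $5/2$ | $3$ | $K-1$ |
| **Theorem 1.2** | $2$ | $5/2$ | $K-3/2$ |

**Limits of the existing methods.** The algorithm of [ROK26] works in the adversarial online model. It also enforces *Hypothesis OI* (outcome indistinguishability), which asks for a small value of

$$
\mathrm{HypOI}_{\mathcal L,\mathcal H}(p)=\sup_{\ell,h}\big|\mathbb E[\ell(h(x),y)-\ell(h(x),\tilde y)]\big|,\qquad\tilde y\sim p(x).
$$

For $K\ge4$, either requirement costs polynomially more than omniprediction from independent samples.

**Theorem 1.3** (Informal version of Theorem 4.3). *For $\mathcal P_1$ and two benchmarks, Hypothesis OI with error $\varepsilon$ requires $\Omega_K(\varepsilon^{-(K-1)})$ samples in the worst case. Adversarial online omniprediction with average regret $\varepsilon$ requires as many rounds.*

**The cost of sharper losses.** For $K\ge3$, omniprediction for all bounded proper losses is impossible [ROK26, Theorem 4.8]. We find the rate at which this happens as the Lipschitz constant grows.

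**Theorem 1.4.** *Fix $K\ge3$. For $L\ge1$ and sufficiently small $\varepsilon$, the worst-case sample complexity for $\mathcal P_L$ and two benchmarks is*

$$
\Omega_K\big(L^{(K-2)/2}\varepsilon^{-(K-3/2)}\big)\qquad\text{and}\qquad O_K\big(L^{(K-2)/2}\varepsilon^{-(K+1)}\big).
$$

This determines the exponent of $L$. We do not determine the joint dependence on $L$ and $\varepsilon$.

**Organization.** Section 2 gives preliminaries, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Appendix A proves three auxiliary estimates.

### 1.2 Technical Overview of Contributions

Write $d=K-1$. A Lipschitz proper loss is described by a convex function $\phi$ of $d$ variables with a Lipschitz gradient $f$. The Hypothesis OI tests are the functions $f(h(x))$. They can encode about $M=\varepsilon^{-d}$ independent signs at amplitude $\varepsilon$.

#### 1.2.1 The algorithm

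The regret against $z=h(x)$ is the correlation of $f(z)-f(p)$ with $y-p$, *minus* a Bregman divergence $D(p,z)$. The usual reduction to outcome indistinguishability discards this divergence. By keeping it, we may replace $f(z)$ with an approximate subgradient $g(z)$ that correlates as well with $y-z$.

We build $g$ from a coarse description of $f$ and from majority votes of training residuals in small cells. Most of the smallest cells contain no example. Still, in the basic case, a perturbation of size $\sqrt\varepsilon$ on an $n/M$ fraction of the cells gains $\sqrt\varepsilon\,n/M$. This offsets the benchmark's advantage of $\varepsilon$ once $n\approx M\sqrt\varepsilon$.

The difficulty is that $\phi$ may be flat in some directions, and there the gradient cannot be perturbed by $\sqrt\varepsilon$. The data may also concentrate in such places. Lemma 3.2 shows that, outside a small number of cells, there is much more room to perturb $f$ than $f$ itself varies. The exceptional cells are few enough to learn directly.

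#### 1.2.2 Lower bounds

We hide $M$ signs in the label distribution, and use a loss that gives one benchmark an advantage of order $\varepsilon$ from them. A learner could compensate by memorizing, gaining about $n/M$ on the contexts it has seen.

To prevent this, we put half of the probability on $2n$ decoy contexts whose labels are pure noise. A test context that also appears in the sample is then informative with probability only $O(n/M)$. The gain from so weak a signal is about $(n/M)^2$. This is too small unless $n$ is at least of order $M\sqrt\varepsilon$.

### 1.3 Related Works

**Multi-class omniprediction.** The reduction to outcome indistinguishability is due to [Gop+23]. It underlies the binary algorithms of [OKK25] and the multi-class algorithms of [HTY26; ROK26]. From [ROK26] we use the $\varepsilon^{-(K+1)/2}$ lower bound, the device of flipping all unseen signs, and the use of chaining on tests. The upper bound in Theorem 1.4 is a short consequence of their results.

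**Fast rates for proper losses.** Chernov and Vovk [CV09] obtain fast rates for finitely many mixable proper losses through defensive forecasting [VTS05]. Liu, Luo, and Ratliff [LLR26] prove regret $\widetilde O(T^{1/3}\log^{2/3}N)$ for all mixable proper losses with binary labels. They prove an $\Omega(T^{1/3})$ lower bound using a pair of complementary losses. This corresponds to our exponent $3/2$ at $K=2$, and they leave the multi-class case open. Both their work and [Oko26] use second-order guarantees to obtain fast rates. Section 3.5 follows that approach.

**Omniprediction versus indistinguishability.** For binary labels, Casacuberta et al. [Cas+26] show that omniprediction does not imply outcome indistinguishability, and suggest that the latter may cost efficiency. Theorems 1.2 and 1.3 exhibit such a cost for $K\ge4$.

**Other techniques.** Masking collisions of light elements by heavy ones is an idea from distribution testing [Bat+13; Val11]. We use the covariance of a Gibbs measure as a local norm, as in the entropic barrier [BE15]. Lemma 3.2 is similar in spirit to economic cap coverings [BL88].

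## 2 Preliminaries

Constants $c,C$ and all asymptotic notation may depend on $K$. We write $|\cdot|$ for the Euclidean norm.

**Coordinates.** Taking cumulative sums identifies $\Delta_K$ affinely with

$$
\mathsf S=\{t\in\mathbb R^d:0\le t_1\le\dots\le t_d\le1\},\qquad d=K-1.
$$

This changes distances by constant factors, and $\mathsf S$ has diameter $\sqrt d$. We identify labels with vertices of $\mathsf S$, so $\mathbb E_{y\sim p}[y]=p$.

**Geometry of proper losses.** We recall the standard representation [GR07]. Let $\phi(p)=-\mathbb E_{y\sim p}\,\ell(p,y)$. Let $f(a)$ be the gradient of the affine map $p\mapsto-\mathbb E_{y\sim p}\,\ell(a,y)$. Then

$$
\ell(a,y)=-\phi(a)-\langle f(a),y-a\rangle.\tag{2.1}
$$

Properness means that $\phi$ is convex with subgradient $f(a)$ at $a$. Put

$$
D(q,z)=\phi(q)-\phi(z)-\langle f(z),q-z\rangle\ge0.
$$

For all $p,q,z\in\mathsf S$, expanding (2.1) gives

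$$
\ell(p,y)-\ell(z,y)=\langle f(z)-f(p),y-q\rangle+D(q,p)-D(q,z).\tag{2.2}
$$

In Sections 3.1–3.5 we scale the losses in $\mathcal P_1$ by a constant, so that $|f|\le1$ and $f$ is 1-Lipschitz. Then

$$
D(q,z)\le\langle f(q)-f(z),q-z\rangle\le|q-z|^2.
$$

In particular, $\phi$ is differentiable in the interior of $\mathsf S$. So every best response to an interior point $p$ has the same loss vector as $p$.

**Lemma 2.1.** *With this scaling, $|f(q)-f(z)|^2\le2J\,D(q,z)+2d\,4^{-J}$ for all $q,z\in\mathsf S$ and all integers $J\ge1$.*

The proof is in Appendix A.1.

**Approximate subgradients.** Define

$$
\Gamma(g,z)=\max_{q\in\mathsf S}\big\{\langle g,q-z\rangle-\phi(q)+\phi(z)\big\}.
$$

This is convex in $g$, and $\Gamma(f(z'),z)=D(z,z')$. Also,

$$
\Gamma(g,z')-\Gamma(g,z)=D(z',z)+\langle f(z)-g,z'-z\rangle.\tag{2.3}
$$

**Log-concave measures.** The following facts are standard. Appendix A.2 gives a short proof.

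**Lemma 2.2.** *Let $V$ be continuous and convex on $\mathsf S$, with minimum $0$. Let $P$ have density proportional to $e^{-V}$, and let $\bar p$ be its mean. For $b\in\mathbb R^d$, let $\sigma_b$ be the standard deviation of $\langle b,P\rangle$. Then:*

1. $V(\bar p)\le\mathbb E V(P)\le2d$;
2. $\sigma_b\le C\,\mathbb E|\langle b,P-\bar p\rangle|$;
3. $|\langle b,q-\bar p\rangle|\le C\sigma_b(1+V(q))$ *for every $q\in\mathsf S$.*

## 3 Upper bounds

### 3.1 Main result

**Theorem 3.1.** *Fix $K\ge2$, $0<\varepsilon,\delta<1$, and a class $\mathcal H$ of $N$ hypotheses. There is a learner that uses $\widetilde O_K(\varepsilon^{-\kappa}+\log(2N/\delta)/\varepsilon)$ independent samples from any distribution. With probability at least $1-\delta$, it returns a randomized predictor with $\mathrm{OmniReg}_{\mathcal P_1,\mathcal H}(p)\le\varepsilon$.*

Take $\varepsilon=4^{-J}$ with $J\ge2$, and set

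$$
\lambda=\log(2N/\delta),\qquad n=\lceil\varepsilon^{-\kappa}+\lambda/\varepsilon\rceil.
$$

Write $A\lesssim B$ for $A\le CJ^CB$. We will obtain error $\lesssim\varepsilon$ from $4n$ samples. Decreasing $\varepsilon$ by a polylogarithmic factor then gives the theorem.

**Scales.** For $0\le j\le J$, put

$$
s_j=2^{-j}\sqrt\varepsilon,\qquad m_j=s_j^{2-d}/\varepsilon\ge1.
$$

Thus $s_J=\varepsilon$. Since $\kappa=\max\{d-\frac12,1+\frac d2\}$, checking the endpoints $j=0$ and $j=J$ shows that, for all $j$,

$$
m_j\le n\sqrt\varepsilon,\qquad s_j^2m_j\le n\varepsilon^2.\tag{3.1}
$$

**Cells.** Partition $[0,1]^d$ into half-open dyadic cubes of side $s_j$, closing the last interval in each coordinate. The *cells of level $j$* are their nonempty intersections with $\mathsf S$. There are at most $s_j^{-d}$ of them, each of diameter at most $\sqrt d\,s_j$. The closure of each contains a translate of $s_j\mathsf S$, so each has volume at least $s_j^d/d!$.

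Fix a point $z_I$ in every cell $I$. Write $I^\uparrow$ for the parent of $I$, and $I_j(z)$ for the level-$j$ cell containing $z$.

### 3.2 Room to perturb the gradient

Fix a loss. For each level-0 cell $R$, define the closed convex set

$$
G_R=\{g:\Gamma(g,z)\le6d\varepsilon\text{ for all }z\in R\}.
$$

It contains a neighborhood of $f(z)$ for every $z\in R$.

**Lemma 3.2.** *There are numbers $\omega_I\in(0,1]$, one for each cell, with the following properties.*

1. *For every $j$, $\sum_{I\text{ of level }j}\omega_I^2\le Cm_j$.*
2. *If $\omega_I<1$ and $R$ is the level-0 cell containing $I$, then*

$$
f(z)+\frac{f(z')-f(z'')}{\omega_I}\in G_R\qquad\text{for all }z,z',z''\in I.
$$

*Proof.* For $w>0$ and $\gamma\in\mathbb R^d$, consider the probability density on $\mathsf S$ proportional to $\exp((\langle\gamma,q\rangle-\phi(q))/w)$. Let $T_w(\gamma)$ be its mean and $\Sigma_w(\gamma)$ its covariance. This is a full exponential family with compact support. Its mean map $T_w$ is a smooth diffeomorphism from $\mathbb R^d$ onto the interior of $\mathsf S$, with Jacobian $\Sigma_w/w$ [Bro86, Chapter 3].

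*Comparing two temperatures.* Fix $j$ and take $w=s_j^2\le\varepsilon$. Let $F=T_\varepsilon\circ T_w^{-1}$. At an interior point $\zeta=T_w(\gamma)$, define $\rho(\zeta)\ge0$ by

$$
\rho(\zeta)^2=\frac w\varepsilon\operatorname{div}F(\zeta)=\frac{w^2}{\varepsilon^2}\operatorname{tr}\big(\Sigma_\varepsilon(\gamma)\Sigma_w(\gamma)^{-1}\big).
$$

The map $F$ takes values in $\mathsf S$, so it is bounded. Apply the divergence theorem on smaller copies of $\mathsf S$ that increase to its interior. Monotone convergence gives $\int_{\mathsf S}\rho^2\le Cw/\varepsilon$.

In each level-$j$ cell $I$, choose an interior point $\zeta_I$ where $\rho^2$ is at most its average over $I$. Then $\sum_I\rho(\zeta_I)^2\le Cm_j$. Set

$$
\omega_I=\min\{1,\ C_1\rho(\zeta_I)+s_j/\sqrt\varepsilon\},
$$

where $C_1$ is chosen below. Property 1 follows.

*Local norms.* Fix $I$ with $\omega_I<1$. Write $\zeta=\zeta_I$ and $\gamma=T_w^{-1}(\zeta)$. For $v\in\{w,\varepsilon\}$, let

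$$
\|b\|_v=\frac{\sqrt{b^\top\Sigma_v(\gamma)b}}{v}.
$$

The trace formula gives $\|b\|_\varepsilon\le\rho(\zeta)\|b\|_w$.

Let $H(q)$ be $\phi(q)-\langle\gamma,q\rangle$ minus its minimum over $\mathsf S$. Let $P$ have density proportional to $e^{-H/w}$, so its mean is $\zeta$. Lemma 2.2(1) gives $H(\zeta)\le\mathbb EH(P)\le2dw$.

*The gradients on $I$ are close to $\gamma$.* For $z\in I$ we have $\Gamma(f(z),\zeta)\le dw$. Hence

$$
\langle f(z)-\gamma,P-\zeta\rangle\le H(P)+dw.
$$

The left side has mean zero, so its expected absolute value is at most $6dw$. Lemma 2.2(2) gives $\|f(z)-\gamma\|_w\le C$. Therefore

$$
\|f(z)-\gamma\|_\varepsilon\le C\rho(\zeta).\tag{3.2}
$$

*Vectors close to $\gamma$ are approximate subgradients.* Apply Lemma 2.2(3) with $V=H/\varepsilon$, at both $q$ and $\zeta$. This gives

$$
\langle b,q-\zeta\rangle\le C\|b\|_\varepsilon\,(\varepsilon+H(q)).
$$

So there is a constant $c_1>0$ such that $\|b\|_\varepsilon\le c_1$ implies

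$$
\Gamma(\gamma+b,\zeta)=\max_q\{\langle b,q-\zeta\rangle-H(q)\}+H(\zeta)\le(2d+1)\varepsilon.
$$

Now let $g$ be the vector in property 2. By (3.2), $\|g-\gamma\|_\varepsilon\le3C\rho(\zeta)/\omega_I$, which is at most $c_1$ when $C_1$ is large enough. Thus $\Gamma(g,\zeta)\le(2d+1)\varepsilon$.

Since $\omega_I\ge s_j/\sqrt\varepsilon$, we also have $|g-f(\zeta)|\le2\sqrt{d\varepsilon}$. By (2.3), moving from $\zeta$ to any point of $R$ increases $\Gamma$ by at most $3d\varepsilon$. Hence $g\in G_R$. □

### 3.3 Votes and codes

**Votes.** Draw a $\mathrm{Poisson}(n)$ number of examples $(x_k,y_k)$. Give each an independent mark $U_k$, uniform on $[-\sqrt d,\sqrt d]$. For a hypothesis $h$, a cell $I$ and a vector $a\ne0$, define

$$
\theta^h_{I,a}=\operatorname{sign}\sum_{k:\,h(x_k)\in I}\operatorname{sign}\Big(\frac{\langle a,y_k-h(x_k)\rangle}{|a|}-U_k\Big).
$$

Here $\operatorname{sign}(0)=0$, and we set $\theta^h_{I,0}=0$. For fixed $h$, votes in disjoint cells are independent. Put

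$$
\mu_I=\Pr[h(x)\in I],\qquad v_I=\mathbb E\big[(y-h(x))\mathbf 1_{h(x)\in I}\big],\qquad\sigma_I=\frac1n+\sqrt{\frac{\mu_I}n}.
$$

**Lemma 3.3** (Gain from a vote). *Let $Z=\theta^h_{I,a}\langle a,v_I\rangle$. There is a constant $c_2>0$ such that*

$$
t\langle a,v_I\rangle\le\mathbb EZ+C\sigma_I|a|t^2\qquad\text{whenever }|t|\le c_2.
$$

*Moreover, $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $C|a|^2\mu_I/n$.*

The proof is in Appendix A.3.

**Codes.** Let $C_2$ be a sufficiently large constant, and let $1\le j\le J$. A *level-$j$ code* $\xi$ selects at most $C_2J^2m_j$ cells of level $j$. To each selected cell $Q$ it assigns vectors $a_{Q,0},\dots,a_{Q,d}\in\varepsilon\mathbb Z^d$ of norm at most $C_2s_j$.

A code and a hypothesis define the function

$$
b^h_\xi(z)=a_{Q,0}+\sum_{l=j+1}^J\sum_{i=1}^d\theta^h_{I_l(z),a_{Q,i}}\,a_{Q,i}\qquad(z\in Q),
$$

which is zero outside the selected cells. Let $\Xi_j$ be the set of level-$j$ codes. Counting gives $\log|\Xi_j|\lesssim m_j$. By (3.1) and $n\ge\lambda/\varepsilon$,

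$$
|b^h_\xi|\le CJs_j,\qquad\frac{s_j^2(\log|\Xi_j|+\lambda)}n\lesssim\varepsilon^2.\tag{3.3}
$$

### 3.4 Replacing the hypothesis tests

Write $[a]$ for the result of rounding each coordinate of $a$ toward zero to a multiple of $\varepsilon$.

**Proposition 3.4.** *With probability at least $1-\delta/3$ over the votes, the following holds for every loss in $\mathcal P_1$ and every $h\in\mathcal H$. There are codes $\xi_j\in\Xi_j$ such that*

$$
g(z)=[f(z_{I_0(z)})]+\sum_{j=1}^Jb^h_{\xi_j}(z)
$$

*satisfies:*

- (a) $\langle g(z)-f(z),q-z\rangle-\frac12D(q,z)\lesssim\varepsilon$ *for all $q,z\in\mathsf S$;*
- (b) $\mathbb E_{\mathcal D}\langle f(z)-g(z),y-z\rangle\lesssim\varepsilon$, *where $z=h(x)$.*

*Proof.* The codes will depend only on the loss.

**Step 1: a stopping tree.** Let $\alpha=\alpha_0/J$, where $\alpha_0=\min\{1/2,\,c_2/(4d^{3/2})\}$. Start with all level-0 cells. A cell $Q$ in the tree is a leaf if $\omega_Q\le\alpha$ or its level is $J$. Otherwise, add all its children.

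By Lemma 3.2(1), the tree has at most $CJ^2m_j$ cells at level $j$. Its leaves partition $\mathsf S$. No leaf has level $0$, since the construction gives $\omega_R=1$ there.

**Step 2: axes for a leaf.** Let $Q\subseteq R$ be a leaf of level $j<J$. The set

$$
B_Q=\{b:\ f(z_Q)\pm b\in G_R,\ \ |b|\le\sqrt d\,s_j/\alpha\}
$$

is a symmetric convex body. Let $\|\cdot\|_Q$ be the norm with unit ball $B_Q$. Lemma 3.2(2) and the Lipschitz bound give

$$
\|f(z')-f(z'')\|_Q\le\alpha\qquad(z',z''\in Q).\tag{3.4}
$$

By John's theorem, $B_Q$ contains a centered ellipsoid whose dilation by $\sqrt d$ contains $B_Q$. Let $u_1,\dots,u_d$ be its semi-axis vectors divided by $4dJ$. They are orthogonal, and $\|u_i\|_Q\le1/(4dJ)$. Every vector $b$ can be written as

$$
b=\sum_it_iu_i\qquad\text{with}\qquad|t|\le4d^{3/2}J\,\|b\|_Q.\tag{3.5}
$$

**Step 3: the codes.** Let $\xi_j$ select the tree cells of level $j$, with

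$$
a_{Q,0}=[f(z_Q)]-[f(z_{Q^\uparrow})].
$$

For $i\ge1$, take $a_{Q,i}=[u_i]$ if $Q$ is a leaf of level less than $J$, and $a_{Q,i}=0$ otherwise. These are valid codes when $C_2$ is large enough. On a leaf $Q$ of level $j$, the sum telescopes to

$$
g(z)=[f(z_Q)]+\sum_{l>j}\sum_i\theta^h_{I_l(z),[u_i]}\,[u_i].\tag{3.6}
$$

**Step 4: proof of (a).** On a leaf of level $J$ we have $|g(z)-f(z)|\le C\varepsilon$, which suffices.

On any other leaf, (3.6) shows that $g(z)$ is within $CJ\varepsilon$ of a vector $g'=f(z_Q)+b$ with $\|b\|_Q\le1/4$. By (3.4),

$$
2g'-f(z)\in f(z_Q)+B_Q\subseteq G_R.
$$

By the definition of $\Gamma$, this gives $2\langle g'-f(z),q-z\rangle\le D(q,z)+6d\varepsilon$, proving (a).

**Step 5: increments below the leaves.** Let $I$ be a cell of level $l$ inside a leaf $Q$ of level $j<l$. Put $\Delta_I=f(z_I)-f(z_{I^\uparrow})$. We claim that

$$
\|\Delta_I\|_Q\le\min\{\alpha,\ 2\omega_{I^\uparrow}+2\alpha s_l/s_j\}.\tag{3.7}
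$$

The first bound is (3.4), and it implies the second if $\omega_{I^\uparrow}=1$. Otherwise, Lemma 3.2 puts $f(z_I)\pm\Delta_I/\omega_{I^\uparrow}$ in $G_R$. Also $2f(z_Q)-f(z_I)\in G_R$, by (3.4). Averaging gives

$$
f(z_Q)\pm\frac{\Delta_I}{2\omega_{I^\uparrow}}\in G_R.
$$

Together with $|\Delta_I|\le2\sqrt d\,s_l$, this proves (3.7).

Write $\Delta_I=\sum_it_{I,i}u_i$. By (3.5) and (3.7), $|t_I|\le c_2$. A level-$j$ leaf contains at most $(s_j/s_l)^d$ cells of level $l$. Summing over the level-$l$ cells that lie strictly below leaves,

$$
\sum_I|t_I|^2\lesssim m_{l-1}+\sum_{j<l}m_j\,(s_j/s_l)^{d-2}\lesssim m_l.\tag{3.8}
$$

**Step 6: (b) holds on average over the votes.** Fix $h$. For $z$ in a level-$j$ leaf $Q$,

$$
f(z)=f(z_Q)+\sum_{l>j}\Delta_{I_l(z)}+O(\varepsilon).
$$

By (3.6), the left side of (b) therefore equals

$$
\sum_I\Big(\langle\Delta_I,v_I\rangle-\sum_i\theta^h_{I,[u_i]}\langle[u_i],v_I\rangle\Big)+O(\varepsilon).\tag{3.9}
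$$

Here $I$ ranges over cells strictly below leaves, and the $u_i$ belong to the leaf above $I$.

Orthogonality and Cauchy–Schwarz give

$$
\sum_i|u_i|t_{I,i}^2\le|t_I||\Delta_I|\le Cs_l|t_I|.
$$

Apply Lemma 3.3 with $a=[u_i]$ and $t=t_{I,i}$. It shows that the term for $I$ in (3.9) has expectation at most $Cs_l\sigma_I|t_I|+C\varepsilon\mu_I$. At level $l$, Cauchy–Schwarz, (3.8) and (3.1) give

$$
s_l\sum_I\sigma_I|t_I|
\lesssim s_l\sqrt{m_l}\Big(\frac{s_l^{-d/2}}n+\frac1{\sqrt n}\Big)
=\frac{\sqrt\varepsilon\,m_l}n+s_l\sqrt{\frac{m_l}n}\le2\varepsilon.
$$

Summing over levels, the expectation of (3.9) is $\lesssim\varepsilon$.

**Step 7: uniformity.** Fix $h$ and $\xi\in\Xi_j$, and consider $\mathbb E_{\mathcal D}\langle b^h_\xi(z),y-z\rangle$ as a function of the votes. It is a constant plus at most $dJ$ sums, one for each pair $(l,i)$. Each sum runs over disjoint cells, so its terms are independent.

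By Lemma 3.3 and $\sum_I\mu_I\le1$, each centered sum is sub-Gaussian with variance proxy $Cs_j^2/n$. Take a union bound over $h,j,\xi,l,i$ and use (3.3). With probability at least $1-\delta/3$, all these sums are within $\widetilde O(\varepsilon)$ of their means. This event does not depend on the loss, and on it Step 6 gives (b). □

### 3.5 Learning the new tests

We use a second-order form of defensive forecasting [VTS05; CV09].

**Lemma 3.5.** *Let $\mathcal T$ be a finite family of tests $t:\mathcal X\times\mathsf S\to\mathbb R^d$, with prior probabilities $\pi_t>0$. Suppose that the tests are continuous in the second argument, depend on $x$ through a finite partition, and satisfy $|t|\le1/(2\sqrt d)$. From $n$ independent examples one can construct a randomized predictor $q=q(x)$ such that, with probability at least $1-\delta'$, every $t\in\mathcal T$ satisfies*

$$
\mathbb E\langle t(x,q),y-q\rangle\le2d\,\mathbb E|t(x,q)|^2+\frac2n\log\frac1{\delta'\pi_t}.
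$$

*Proof.* Start with weights $W_t=\pi_t$. In round $k$, use Brouwer's theorem to choose $q_k(x)$ as a fixed point of

$$
q\mapsto\mathrm{Proj}_{\mathsf S}\Big(q+\sum_tW_t\,t(x,q)\Big).
$$

After seeing $(x_k,y_k)$, set

$$
X_{t,k}=\langle t(x_k,q_k(x_k)),\,y_k-q_k(x_k)\rangle\in[-\tfrac12,\tfrac12],
$$

and multiply $W_t$ by $1+X_{t,k}$. The projection condition gives $\sum_tW_tX_{t,k}\le0$, so the total weight never increases. Hence $\prod_k(1+X_{t,k})\le1/\pi_t$.

Let $B_{t,k}=\mathbb E_k[(1+X_{t,k})^{-1}]$, where $\mathbb E_k$ conditions on earlier rounds. The product $\prod_k\big(B_{t,k}(1+X_{t,k})\big)^{-1}$ has mean one. By Markov's inequality, it is at most $1/(\delta'\pi_t)$ except with probability $\delta'\pi_t$. In that case,

$$
\log\frac1{\delta'\pi_t^2}\ge-\sum_k\log B_{t,k}\ge\sum_k(1-B_{t,k})\ge\sum_k\mathbb E_k[X_{t,k}-2X_{t,k}^2].
$$

Take a union bound over $t$, and use $|y-q|^2\le d$. The predictor evaluates a uniformly random one of $q_1,\dots,q_n$. □

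**Rounding.** With $U$ uniform on $[0,1)$, define

$$
\mathrm{rd}(q)_i=s_0\lfloor q_i/s_0+U\rfloor.
$$

This random point lies in the grid $\mathsf S\cap s_0\mathbb Z^d$, within distance $\sqrt{d\varepsilon}$ of $q$. Its law is continuous in $q$.

**Coarse tests.** These are the functions

$$
t_0(x,q)=A(I_0(h(x)))-\mathbb E_U\,A'(\mathrm{rd}(q)),\qquad h\in\mathcal H.
$$

Here $A$ and $A'$ are arbitrary maps from the level-0 cells and from the grid, respectively, into $\{a\in\varepsilon\mathbb Z^d:|a|\le1\}$. The logarithm of the number of coarse tests is $\lesssim\varepsilon^{-d/2}+\lambda\le n\varepsilon$.

> **Algorithm 1.**
>
> 1. Draw the Poisson sample and record the votes.
> 2. Let $\mathcal T_0$ consist of the coarse tests multiplied by $\eta_0=1/(16dJ)$.
> 3. For $1\le j\le J$, let $\mathcal T_j=\{\eta_j\,b^h_\xi(h(x)):h\in\mathcal H,\ \xi\in\Xi_j\}$, where $\eta_j=c\varepsilon/(Js_j^2)$.
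> 4. Give each $\mathcal T_j$ prior mass $1/(J+1)$, spread uniformly. Apply Lemma 3.5 to $n$ fresh examples with $\delta'=\delta/3$, obtaining $q$.
> 5. Predict $(1-\varepsilon)\,\mathrm{rd}(q(x))+\varepsilon\bar z$, where $\bar z$ is the barycenter of $\mathsf S$.

By (3.3) and $s_j\ge\varepsilon$, a small enough $c$ makes all tests satisfy the norm bound in Lemma 3.5.

*Proof of Theorem 3.1.* The Poisson sample exceeds $3n$ with probability at most $e^{-n}\le\delta/3$. In that case we return an arbitrary predictor. Assume that this does not happen, and that the events of Proposition 3.4 and Lemma 3.5 hold.

The final prediction is interior, so ties among best responses do not matter. It is within $O(\varepsilon)$ of $p=\mathrm{rd}(q)$, so it suffices to analyze $p$.

Fix $\ell$ and $h$. Write $z=h(x)$, and take $g$ from Proposition 3.4. We have

$$
\langle f(z)-g(z),y-q\rangle=\langle f(z)-g(z),y-z\rangle+\langle g(z)-f(z),q-z\rangle.
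$$

By the proposition, its expectation is at most $\frac12\mathbb ED(q,z)+\widetilde O(\varepsilon)$.

Let $t_0$ be the coarse test with $A(R)=[f(z_R)]$ and $A'=[f]$. Using (2.2) and $D(q,p)\le d\varepsilon$, we obtain

$$
\begin{aligned}
\mathbb E[\ell(p,y)-\ell(z,y)]\le{}&\mathbb E\langle t_0,y-q\rangle-\tfrac12\mathbb ED(q,z)\\
&+\sum_{j=1}^J\mathbb E\langle b^h_{\xi_j}(z),y-q\rangle+\widetilde O(\varepsilon).
\end{aligned}\tag{3.10}
$$

Since $|t_0|\le|f(z)-f(q)|+C\sqrt\varepsilon$, Lemma 2.1 gives $|t_0|^2\le4JD(q,z)+C\varepsilon$. Lemma 3.5 then gives

$$
\mathbb E\langle t_0,y-q\rangle\le2d\eta_0\,\mathbb E|t_0|^2+\widetilde O(\varepsilon)\le\tfrac12\mathbb ED(q,z)+\widetilde O(\varepsilon).
$$

For $j\ge1$, Lemma 3.5 and (3.3) give

$$
\mathbb E\langle b^h_{\xi_j}(z),y-q\rangle\lesssim\eta_js_j^2+\frac{\log|\Xi_j|+\lambda}{\eta_jn}\lesssim\varepsilon.
$$

Substituting into (3.10), the divergence terms cancel and the regret is $\lesssim\varepsilon$. □

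Taking $\delta=\varepsilon$ and adjusting $\varepsilon$ by a constant gives the upper bound in Theorem 1.2.

### 3.6 Larger Lipschitz constants

*Proof of the upper bound in Theorem 1.4.* We use the original coordinates. Write $\Delta\ell(a)=(\ell(a,y)-\ell(a,0))_y$, and let $\zeta$ be uniform on $\Delta_K$.

Let $K\ge3$, $r\le1/2$ and $u\le1$. By [ROK26, Lemma 3.11], the functions $q\mapsto\mathbb E\,\Delta\ell((1-r)q+r\zeta)$, over all bounded proper $\ell$, have a uniform $u$-cover of logarithmic size $O(u^{-1}(ru)^{-(K-2)/2})$.

For $\ell\in\mathcal P_L$ and $r=u/(3L)$, such a function is within $u$ of $\Delta\ell$. So the tests $\Delta\ell\circ h$ have a $2u$-cover of logarithmic size

$$
B=O\big(L^{(K-2)/2}u^{-(K-1)}+\log N\big).
$$

Exponential weights on this cover has average regret $O(u+\sqrt{B/n})$ against these tests [ROK26, Lemma 3.12]. By [ROK26, Theorem 3.2], average regret at most $c\varepsilon$ yields expected omniprediction error at most $\varepsilon$, provided that

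$$
n\ge C\varepsilon^{-\max\{K-1,(K+2)/2\}}\log^2(2/\varepsilon).
$$

Take $u$ to be a small multiple of $\varepsilon$, and $n$ a large multiple of $L^{(K-2)/2}\varepsilon^{-(K+1)}$. □

## 4 Lower bounds by hiding among decoys

### 4.1 A family of proper losses

Let $e$ be the first coordinate vector of $\mathbb R^d$. Fix a cube inside $\mathsf S$ and a constant $0<\beta\le1$ such that $x\pm\beta e\in\mathsf S$ for all $x$ in the cube.

For $L\ge1$ and small $s>0$, let $\mathcal X$ be a grid in this cube. Its spacing is $4s$ in the first coordinate and $4s/\sqrt L$ in the others. Then

$$
M:=|\mathcal X|=\Theta\big(L^{(d-1)/2}s^{-d}\big).
$$

The two benchmarks are $h_b(x)=x+b(s/L)e$, for $b=\pm1$.

**Lemma 4.1.** *There are proper losses $\ell_\tau$, indexed by $\tau\in\{-1,0,1\}^{\mathcal X}$ and affine in $\tau$, with the following properties. All constants depend only on $K$.*

1. *$\ell_\tau/C_3\in\mathcal P_L$. Every best response to $p$ has the same loss vector as $p$.*
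2. *For $x\in\mathcal X$, $\ell_\tau(x,\cdot)=\ell_0(x,\cdot)$ and $f_\tau(h_b(x))-f_\tau(x)=bs(1+c_0\tau_x)e$, where $c_0>0$.*
3. *If $y$ has distribution $x+me$, with $|m|\le\beta$, then*

$$
\mathbb E[\ell_\tau(h_b(x),y)-\ell_\tau(x,y)]\le s^2-mbs(1+c_0\tau_x),\tag{4.1}
$$

$$
\mathbb E[\ell_\tau(a,y)-\ell_\tau(x,y)]\ge-m^2-Cs|m|\quad\text{for every action }a.\tag{4.2}
$$

*Proof.* Let $\Phi(0)=\Phi'(0)=0$. Let $\Phi''$ equal $L$ within distance $2s/L$ of the first coordinate of a grid point, and zero elsewhere. Each such interval increases $\Phi'$ by $4s$, so

$$
|\Phi'(t)-\Phi'(t')|\le|t-t'|+8s.
$$

Fix a smooth function $\Psi$, supported in the open ball of radius $2$ and vanishing near the origin, with

$$
\Psi(\pm e)=0,\qquad\nabla\Psi(\pm e)=\pm c_0e,\qquad\|\nabla^2\Psi\|_{\rm op}\le1.
$$

Such a function exists for small $c_0>0$. Let $A=\operatorname{diag}(s/L,s/\sqrt L,\dots,s/\sqrt L)$, and define on $\mathbb R^d$

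$$
\phi_\tau(a)=\Phi(a_1)+\frac12\sum_{i\ge2}a_i^2+\frac{s^2}L\sum_{x\in\mathcal X}\tau_x\Psi\big(A^{-1}(a-x)\big).
$$

The bumps have disjoint supports. On the support of the bump at $x$, the Hessian is

$$
\frac{s^2}{L}A^{-1}(\mathrm{Id}+\tau_x\nabla^2\Psi)A^{-1}.
$$

Thus $\phi_\tau$ is convex, and $f_\tau=\nabla\phi_\tau$ is $2L$-Lipschitz. Each bump contributes $O(s)$ to the gradient, so also

$$
|f_\tau(a)-f_\tau(a')|\le|a-a'|+Cs.\tag{4.3}
$$

Define $\ell_\tau$ by (2.1). On $\mathsf S$ it is proper, bounded by a constant, and $O(L)$-Lipschitz. If $a$ is a best response to $p$, the tangent plane at $a$ touches $\phi_\tau$ at $p$. Since $\phi_\tau$ is convex and differentiable on all of $\mathbb R^d$, this is the tangent plane at $p$. This proves property 1.

Property 2 follows by differentiating. For (4.1), use (2.2) with $q=z=x$, property 2, and $D(x,h_b(x))\le s^2/L$. For (4.2), properness bounds the left side below by $-D(x+me,x)$, and (4.3) bounds this divergence. □

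### 4.2 Proof of the $\varepsilon^{-(K-3/2)}$ lower bound

**Theorem 4.2.** *Fix $K\ge2$. Let $L\ge1$, and let $\varepsilon$ be sufficiently small in terms of $K$. There are a finite context space and a class $\mathcal H$ of two hypotheses with the following property. Any learner that achieves $\mathbb E[\mathrm{OmniReg}_{\mathcal P_L,\mathcal H}]\le\varepsilon$ on every distribution uses*

$$
n=\Omega_K\big(L^{(K-2)/2}\varepsilon^{-(K-3/2)}\big)
$$

*samples. This remains true if the learner returns a separate randomized rule $a_\ell$ for each loss in place of $\mathrm{BR}_\ell\circ p$, with all rules learned from one sample.*

*Proof.* Use Section 4.1 with $s=C_4\varepsilon$, for a large constant $C_4$. Suppose that $n\ge1$ and $\nu:=n/M\le\sqrt\varepsilon\le1/8$.

**Hard distribution.** Choose independent fair signs $\sigma_x$. Independently, choose a uniformly random set $T\subseteq\mathcal X$ of $2n$ decoys.

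- Each decoy has probability $1/(4n)$, and $m_x=0$.
- Each other context has probability $1/(2(M-2n))$, and $m_x=\beta\sigma_x$.

The label distribution at $x$ is $x+m_xe$.

**Hard loss.** Draw the sample $S$ and an independent fair sign $b$. Set $\tau_x=0$ at contexts that appear in $S$, and $\tau_x=b\sigma_x$ at all other contexts.

The error is a supremum over losses taken after training. We may therefore bound it below using $\ell_\tau/C_3$ and $h_b$. Let $(x,y)$ be a fresh example.

**The benchmark's gain.** The unseen non-decoys have total probability at least $1/4$. Also, $b$ is independent of $m_x$. So (4.1) gives

$$
\mathbb E[\ell_\tau(h_b(x),y)-\ell_\tau(x,y)]\le s^2-c_0\beta s/4.\tag{4.4}
$$

**The learner's gain.** The learner's action $a$ is a function of $(S,\tau,x)$ and independent randomness. Given these, $y$ has distribution $x+\bar me$, where $\bar m=\mathbb E[m_x\mid S,\tau,x]$. We show that $|\bar m|\le32\nu$.

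Given $S$, the sign $b$ and the unseen coordinates of $\tau$ are independent fair signs. They are also independent of $T$, of $x$, and of the signs at seen contexts. If $x$ is unseen, then $m_x=\beta b\tau_x\mathbf 1_{x\notin T}$, and so $\bar m=0$.

Now suppose that $x$ appears $k\ge1$ times in $S$. Then $|\bar m|\le\Pr[x\notin T\mid S,x]$. Condition also on $\sigma$, and on which of the other seen contexts are decoys.

At least $n$ decoys remain to be placed, so the prior odds of $x\notin T$ against $x\in T$ are at most $M/n$. The ratio of the two possible probabilities of the context $x$ is $2n/(M-2n)\le4\nu$. This context occurs $k+1$ times, counting the fresh example.

Each of its $k$ observed labels contributes a likelihood ratio of at most $2$, because $x$ is the average of $x\pm\beta e$. The posterior odds are therefore at most

$$
\frac1\nu\,2^k(4\nu)^{k+1}\le32\nu.
$$

This proves the bound on $\bar m$. By (4.2),

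$$
\mathbb E[\ell_\tau(a,y)-\ell_\tau(x,y)]\ge-C\nu^2-Cs\nu.\tag{4.5}
$$

**Completing the lower bound.** By (4.4) and (4.5), the expected regret under $\ell_\tau$ is at least

$$
c_0\beta s/4-s^2-C\varepsilon-Cs\sqrt\varepsilon.
$$

This exceeds $C_3\varepsilon$ when $C_4$ is large and $\varepsilon$ is small. Hence some fixed pair $(\sigma,T)$ gives expected error greater than $\varepsilon$. A successful learner must have $n>M\sqrt\varepsilon$, which is the stated bound. □

This also completes the proof of Theorem 1.4.

### 4.3 Dependence on the benchmark class

*Proof of the lower bound in Theorem 1.2.* Theorem 4.2 gives $\Omega(\varepsilon^{-(K-3/2)})$. By [ROK26, Theorem 4.10], the same task, for $\mathcal P_1$ and two hypotheses, also requires $\Omega(\varepsilon^{-(K+1)/2})$ samples.

The remaining term is the usual aggregation lower bound for a single loss. In the original coordinates, take $\ell(a,y)=|a-e_y|^2/4$, which belongs to $\mathcal P_1$. Use $k=\lfloor\log_2N\rfloor$ equally likely contexts. At each, a fair sign selects one of the label distributions

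$$
(1/K,\dots,1/K)\pm4\sqrt\varepsilon\,(e_1-e_0).
$$

Let $\mathcal H$ contain all $2^k$ patterns.

Decode each sign by choosing the candidate nearest to the learner's action. A wrong sign costs excess loss at least $8\varepsilon$ at its context, so the expected number of errors is at most $k/8$.

By [ROK26, Lemma 4.1], such recovery takes $\Omega(k/\eta^2)$ samples when the two candidates are at distance $\eta$ and average to the uniform distribution. Here $\eta^2=128\varepsilon$, which gives $\Omega(\log N/\varepsilon)$.

The largest of the three bounds is at least a third of their sum. □

### 4.4 Hypothesis OI and online learning

In the online model, the forecaster sees $x_t$, predicts $p_t$, and then sees $y_t$. Its regret is

$$
\sup_{\ell,h}\sum_t\big(\ell(\mathrm{BR}_\ell(p_t),y_t)-\ell(h(x_t),y_t)\big).
$$

**Theorem 4.3.** *Fix $K\ge2$ and a sufficiently small $\varepsilon$. There are a finite context space and a class $\mathcal H$ of two hypotheses such that the following hold whenever $1\le n\le c\,\varepsilon^{-(K-1)}$.*

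1. *Every learner using $n$ samples has $\mathbb E[\mathrm{HypOI}_{\mathcal P_1,\mathcal H}]>\varepsilon$ on some distribution.*
2. *Every online forecaster has expected regret greater than $\varepsilon n$ for $(\mathcal P_1,\mathcal H)$ on some sequence of length $n$.*

*Proof.* Use Section 4.1 with $L=1$ and $s$ a large multiple of $\varepsilon$. Choose $c$ so that $n\le M/2$. The label distribution at $x$ is $x+\beta\sigma_xe$, for independent fair signs $\sigma_x$.

For part 1, draw contexts uniformly. Let $\tau$ equal $\sigma$ on unseen contexts and zero elsewhere. By Lemma 4.1(2), the signed OI errors of $(\ell_\tau,h_{+1})$ and $(\ell_0,h_{+1})$ differ by

$$
c_0s\,\mathbb E_{\mathcal D}\big[\tau_x\langle e,y-p(x)\rangle\big].
$$

At an unseen context, $p(x)$ is independent of $\sigma_x$. So this quantity has mean at least $c_0s\beta/2$. The expected Hypothesis OI error is therefore at least $c_0s\beta/(4C_3)>\varepsilon$.

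For part 2, present $n$ distinct contexts. Given the past, $y_t$ has distribution $x_t$. Compare with $h_b$ under $\ell_{b\sigma}$, for an independent fair sign $b$.

Averaging over $b$ turns the forecaster's loss into $\ell_0(p_t,y_t)$. By properness, its expectation is at least $\mathbb E\,\ell_0(x_t,y_t)$. By (4.1), the benchmark's expected loss is at most

$$
\mathbb E\,\ell_0(x_t,y_t)+s^2-c_0\beta s.
$$

The gap exceeds $C_3\varepsilon$ in each round. Averaging over sequences, some fixed sequence has expected regret greater than $\varepsilon n$. □

## A Deferred proofs

### A.1 Proof of Lemma 2.1

We first recall the Baillon–Haddad inequality

$$
|f(a)-f(b)|^2\le\langle f(a)-f(b),a-b\rangle.
$$

If $\phi$ is smooth, then $f(a)-f(b)=H(a-b)$ for an averaged Hessian $0\preceq H\preceq\mathrm{Id}$, and $H^2\preceq H$. Mollification gives the inequality for all interior $a,b$. Continuity extends it to $\mathsf S$.

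Let $z_k=q-2^{-k}(q-z)$. Since $z_{k+1}-z_k=q-z_{k+1}$,

$$
\begin{aligned}
|f(z_{k+1})-f(z_k)|^2&\le\langle f(z_{k+1})-f(z_k),q-z_{k+1}\rangle\\
&=D(q,z_k)-D(q,z_{k+1})-D(z_{k+1},z_k).
\end{aligned}
$$

Summing over $0\le k<J$ and applying Cauchy–Schwarz gives $|f(z_J)-f(z)|^2\le JD(q,z)$. Finally, $|f(q)-f(z_J)|^2\le d\,4^{-J}$. □

### A.2 Proof of Lemma 2.2

Let $V(p_0)=0$. The substitution $q\mapsto(q+p_0)/2$ and convexity give

$$
\int_{\mathsf S} e^{-V}\ge2^{-d}\int_{\mathsf S} e^{-V/2}.
$$

Thus $\mathbb Ee^{V(P)/2}\le2^d$. This implies $\mathbb EV(P)^2\le C$. With Jensen's inequality, it also gives part 1.

The convex set $B=\{V\le4d\}$ contains $\bar p$ and has probability at least $1/2$. Let $W$ be the length of the interval $\{\langle b,q\rangle:q\in B\}$. Shrink $B$ by a factor of four toward a maximizer of $\langle b,\cdot\rangle$, and also toward a minimizer.

Each of the two copies has probability at least $\frac12e^{-4d}4^{-d}$. Their values of $\langle b,\cdot\rangle$ are at least $W/2$ apart. Hence

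$$
W\le C\,\mathbb E|\langle b,P-\bar p\rangle|\le C\sigma_b.
$$

By convexity, $p_0+(q-p_0)/(1+V(q))\in B$. Therefore

$$
|\langle b,q-\bar p\rangle|\le W(2+V(q)),
$$

which proves part 3. Squaring and taking expectations gives $\sigma_b\le CW$, which proves part 2. □

### A.3 Proof of Lemma 3.3

Assume $a\ne0$ and $\mu:=\mu_I>0$, since the claims are otherwise trivial. Write $\sigma=\sigma_I$ and $\nu=\langle a,v_I\rangle/(\sqrt d\,|a|)$.

The numbers of positive and negative terms in the vote are independent Poisson variables with means $n(\mu\pm\nu)/2$. Let $Y$ be their difference, so that $Z=\sqrt d\,|a|\,\nu\operatorname{sign}Y$. By symmetry, assume $\nu\ge0$. Put $k=n\mu$ and $k'=n\sqrt{\mu^2-\nu^2}$. Then

$$
\frac{n\nu^2}{2\mu}\le k-k'\le\frac{n\nu^2}{\mu}.
$$

**The mean.** Differentiating the Poisson probabilities with $\mu$ fixed gives

$$
\frac{d}{d\nu}\mathbb E\operatorname{sign}Y=\frac n2\,\mathbb E[\operatorname{sign}(Y+1)-\operatorname{sign}(Y-1)]\ge n\Pr[Y=0].
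$$

Expanding the probabilities shows that $\Pr[Y=0]=e^{k'-k}\Pr[A=A']$, where $A,A'$ are independent $\mathrm{Poisson}(k'/2)$ variables. Chebyshev's inequality and Cauchy–Schwarz give

$$
\Pr[A=A']\ge\frac c{1+\sqrt k}=\frac c{n\sigma}.
$$

For $\nu\le\min\{\mu,\sigma\}$ we have $n\nu^2/\mu\le4$, as one checks separately for $k\le1$ and $k>1$. So the derivative is at least $c/\sigma$ in this range, and it is always nonnegative. Hence, for a constant $c_2>0$,

$$
\nu\,\mathbb E\operatorname{sign}Y\ge c_2\min\{\nu,\nu^2/\sigma\}\ge t\nu-\frac{\sigma t^2}{4c_2}\qquad(|t|\le c_2).
$$

Multiplying by $\sqrt d\,|a|$ proves the first claim.

**Concentration.** The Chernoff bound gives $\Pr[Y\le0]\le e^{k'-k}\le e^{-n\nu^2/(2\mu)}$. The variable $\nu(1-\operatorname{sign}Y)$ lies in $[0,2\nu]$ and vanishes when $Y>0$. It therefore exceeds any $u>0$ with probability at most $e^{-nu^2/(8\mu)}$. So it is sub-Gaussian, with variance proxy $C\mu/n$ after centering [Ver18, Sections 2.5–2.6]. Rescaling proves the second claim. □
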